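\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}

\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\ind}{\mathbf{1}}
\newcommand{\Id}{\mathrm{Id}}

\title{Overfitting Is Logarithmic in the Number of Epochs:\\
Tight Generalization Bounds for GD and SGD\\ in Noiseless Regression}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We determine how much long training hurts Gradient Descent (GD) and Stochastic Gradient Descent (SGD) in noiseless regression. With $n$ samples, step-size $\eta$ and $T$ steps, stability bounds charge a term $\eta T/n^2$ for overfitting. Zhang, Teng and Zhang conjectured that this term can be dropped. We prove that for least squares with bounded features and a bounded target, in unrestricted dimension, the worst-case excess risk of both methods is
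\[
\Theta\left(\frac1{\eta T}+\frac{\log(2+\min\{\eta T/n,\;n\})}{n}\right)
\]
at every horizon $\eta T\ge1$. So the conjecture is false, but the true dependence on the number of epochs $\eta T/n$ is exponentially smaller than the stability bound. The lower bound holds for every learner with the same training error. In particular, no interpolating learner is minimax optimal for noiseless linear regression. Up to a factor $\log\log n$, the upper bound extends to all realizable smooth convex losses whose Hessians have bounded trace. Its proof is an encoding argument in the style of the switching lemma.
\end{abstract}

\section{Introduction}

Models are routinely trained for many passes over the same data. When labels are noisy, it is clear why this can hurt: the model eventually fits the noise. The question is more delicate in the \emph{realizable} case, where one parameter vector fits every example. There is no noise to fit, and for smooth convex losses the iterates never move away from that vector.

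Two tools are available for this case. Algorithmic stability \citep{hardt,lei,niko} gives the excess risk bound $O(1/(\eta T)+1/n+\eta T/n^2)$. It is optimal after one epoch and then deteriorates linearly in the number of epochs. Uniform convergence \citep{srebro} gives $O(1/(\eta T)+\log^3n/n)$ for linear models. Its second term ignores the algorithm, so it cannot describe how overfitting develops over time.

\citet{ztz} proved the lower bound $\Omega(1/(\eta T)+1/n)$, which matches the stability bound up to $\eta T=O(n)$. They conjectured that the rate $O(1/n)$ persists at all longer horizons, and offered two special cases as evidence: dimension one and linear regression. Even for linear regression, this leaves a basic question. \emph{Does the worst-case risk grow with the training horizon, and if so, how fast?}

We answer this question up to absolute constants. We then show that nearly the same answer holds under a condition shared by both special cases, namely a bound on the trace of the Hessian.

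\paragraph{Our contributions.}
We call $\eta T/n$ the number of epochs, and write
\begin{equation}\label{eq:lambda}
\lambda=\log\big(2+\min\{\eta T/n,\;n\}\big).
\end{equation}
Table~\ref{tab} compares the following results with earlier bounds.
\begin{itemize}
\item For noiseless least squares, GD and SGD have worst-case excess risk $\Theta(1/(\eta T)+\lambda/n)$. The upper bound holds for all smooth convex linear models whose loss has quadratic growth.
\item For $\epsilon\le1/(128n)$, the best worst-case risk of a learner with training error $\epsilon$ is
\[
\Theta\Big(\frac1n\log\big(2+\min\{1/(n\epsilon),\,n\}\big)\Big).
\]
GD and SGD attain this trade-off.
\item For all realizable smooth convex losses with Hessian trace at most $r$, the term $\eta T/n^2$ can be replaced by $(r+\lambda)\log\log n/n$.
\end{itemize}

\paragraph{Notations.}
We write $[n]=\{1,\dots,n\}$, $\|\cdot\|$ for the Euclidean norm, and $H$ for Shannon entropy. Logarithms are natural. The letters $c,C$ and the symbols $O,\Omega,\Theta$ refer to absolute constants, which never depend on the dimension.

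\section{Preliminaries}

A dataset $S=\{z_1,\dots,z_n\}$ is drawn i.i.d.\ from a distribution $D$. For a loss $f(w,z)$ with $w\in\R^d$, the population and empirical risks are
\[
F(w)=\E_{z\sim D}f(w,z),\qquad F_S(w)=\frac1n\sum_{i=1}^nf(w,z_i).
\]

\subsection{Gradient Methods}

Both methods start at $w_1=0$ and use a step-size $0<\eta\le1$:
\[
\text{GD: } w_{t+1}=w_t-\eta\nabla F_S(w_t),\qquad
\text{SGD: } w_{t+1}=w_t-\eta\nabla f(w_t,z_{i_t}).
\]
Here the $i_t$ are independent and uniform on $[n]$. As in \citet{ztz}, the output is $\bar w=\frac1T\sum_{t=1}^Tw_t$.

\subsection{Realizable Smooth Stochastic Convex Optimization}

Throughout, each $f(\cdot,z)$ is convex and has a $1$-Lipschitz gradient on $\R^d$. There is a point $w^*$ with $\|w^*\|\le1$ such that $f(w^*,z)=\min_wf(w,z)=0$ for all $z$. The excess risk is therefore $\E F(\bar w)$. We consider three nested classes of such losses.

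\begin{definition}
A \emph{linear model} has $f(w,z)=\ell_z(\ip{x}{w-w^*})$, where the feature $x$ of $z$ satisfies $\|x\|\le1$, and $\ell_z\ge0$ is convex and $1$-smooth with $\ell_z(0)=0$. It is \emph{$\alpha$-curved}, for $0<\alpha\le1$, if $\ell_z(t)\ge\alpha t^2/2$ on $[-1,1]$.
\end{definition}

\emph{Noiseless least squares} is the case $\ell_z(t)=t^2/2$ with $z=(x,\ip{x}{w^*})$. It is $1$-curved. The Huber loss with a constant threshold and the log-cosh loss are $\Omega(1)$-curved. The squared hinge loss gives a linear model that is not curved.

\begin{definition}
For $r\ge1$, a loss has \emph{Hessian trace at most $r$} if $\operatorname{tr}\nabla^2f(w,z)\le r$ for every $z$ and almost every $w\in\R^d$.
\end{definition}

Linear models and one-dimensional problems have $r=1$. Linear predictors with $k$ outputs, features of norm at most one and a $1$-smooth convex loss have $r=k$.

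The next lemma is standard and is proved in Appendix~\ref{app:step}.

\begin{lemma}\label{lem:step}
Let $f_i=f(\cdot,z_i)$, let $\eta_i\ge0$ satisfy $\sum_i\eta_i\le1$, and put $\Psi(w)=w-\sum_i\eta_i\nabla f_i(w)$. Then $\|\nabla f_i\|^2\le2f_i$, and for all $u,w$,
\begin{align}
\|\Psi(w)-w^*\|^2&\le\|w-w^*\|^2-2\textstyle\sum_i\eta_if_i(w),\label{eq:descent}\\
\|\Psi(u)-\Psi(w)\|^2&\le\|u-w\|^2-\textstyle\sum_i\eta_i\|\nabla f_i(u)-\nabla f_i(w)\|^2.\label{eq:contract}
\end{align}
In particular, GD and SGD satisfy $\|\bar w-w^*\|\le1$ and $\E F_S(\bar w)\le1/(2\eta T)$.
\end{lemma}

\begin{table}[t]
\centering
\begin{tabular}{lccc}
\toprule
& Least squares & Linear models & Hessian trace $\le r$\\
\midrule
Earlier upper bound & $\min\{\frac{\eta T}{n},\log n\}$ & $\min\{\frac{\eta T}{n},\log^3n\}$ & $\frac{\eta T}{n}$\\[3pt]
Earlier lower bound & $1$ & $1$ & $1$\\
\midrule
New upper bound & $\lambda$ & $\lambda\log(2+\frac{\log n}{\lambda})$ & $(r+\lambda)\log(2+\frac{\log n}{r+\lambda})$\\[3pt]
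New lower bound & $\lambda$ & $\lambda$ & $\lambda$\\
\bottomrule
\end{tabular}
\caption{An entry $R$ stands for a bound of order $1/(\eta T)+R/n$ on the worst-case excess risk of GD and SGD, for $\eta T\ge n$. The quantity $\lambda$ is defined in \eqref{eq:lambda}. Sources are given in Section~\ref{sec:overview}, and slow-rate bounds are discussed in Section~\ref{sec:related}.}
\label{tab}
\end{table}

\section{Overview of Results: Epochs and Overfitting}\label{sec:overview}

For noiseless least squares, the worst-case risk passes through three regimes:
\[
\sup\E F(\bar w)=
\begin{cases}
\Theta(1/(\eta T)), & 1\le\eta T\le2n,\\
\Theta(\log(\eta T/n)/n), & 2n\le\eta T\le n^2,\\
\Theta(\log n/n), & \eta T\ge n^2.
\end{cases}
\]
The supremum is over all dimensions and distributions, for the given $n,\eta,T$.

The first regime follows from \citet{lei}, \citet{niko} and \citet{ztz}. In the third regime, the upper bound can be obtained from matrix concentration \citep{rudelson,oliveira}, which for the square loss improves the factor $\log^3n$ of \citet{srebro}. The lower bound in the third regime and both bounds in the second are new, to our knowledge.

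Suppose one wants the risk to stay below $R/n$, where $C\le R\le c\log n$. Earlier bounds permit about $R$ epochs, and the conjecture would permit infinitely many. The correct number is $e^{\Theta(R)}$.

Uniform convergence over the ball cannot prove this. Theorem~\ref{thm:all} below shows that the ball can contain a point with zero training error and risk $\Omega(\log n/n)$. One has to show that gradient methods need $n^{\Omega(1)}$ epochs to reach such a point.

\section{Main Theorems: Tight Bounds in Noiseless Regression}\label{sec:main}

\subsection{Lower Bounds}\label{sec:lower}

Our first theorem uses nothing about the learner except its training error.

\begin{theorem}\label{thm:all}
Let $n\ge25$ and $0\le\epsilon\le1/(128n)$. Let $\mathcal A$ be a possibly randomized learner with $\E F_S(\mathcal A[S])\le\epsilon$ on every noiseless least squares problem. Then on one such problem, in dimension at most $\sqrt n+1$,
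\[
\E F(\mathcal A[S])=\Omega\Big(\frac1n\log\big(2+\min\{1/(n\epsilon),\,n\}\big)\Big),
\]
where $1/0=\infty$.
\end{theorem}

Long training makes the training error small, so this theorem applies to gradient methods.

\begin{theorem}\label{thm:lower}
Let $n\ge25$ and $\eta T\ge1$. For each of GD and SGD there is a noiseless least squares problem on which
\[
\E F(\bar w)=\Omega\Big(\frac1{\eta T}+\frac\lambda n\Big).
\]
\end{theorem}

The conjectured rate $O(1/n)$ thus fails whenever $\eta T/n\to\infty$. Both theorems are proved in Appendix~\ref{app:lower}.

\subsection{Upper Bound}\label{sec:upper}

The matching upper bound is our main result. It is proved in Appendix~\ref{app:upper}.

\begin{theorem}\label{thm:upper}
For every $\alpha$-curved linear model and all $n$, $T$ and $0<\eta\le1$, GD and SGD satisfy
\[
\E F(\bar w)=O\Big(\frac1{\eta T}+\frac{\lambda+\log(1/\alpha)}n\Big).
\]
\end{theorem}

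No assumption is made on the covariance or the tails of the features beyond $\|x\|\le1$.

\begin{corollary}\label{cor:exact}
For noiseless least squares, Theorems~\ref{thm:all} and~\ref{thm:lower} are tight up to absolute constants throughout their ranges.
\end{corollary}

\begin{proof}
Theorem~\ref{thm:upper} with $\alpha=1$ matches Theorem~\ref{thm:lower}. For Theorem~\ref{thm:all} with $\epsilon>0$, run GD or SGD with $\eta=1$ and $T=\lceil1/\epsilon\rceil$. For $\epsilon=0$, take the minimum-norm interpolator. It is the limit of the GD output as $T\to\infty$, so Fatou's lemma applies.
\end{proof}

One epoch already achieves risk $O(1/n)$. Hence every interpolating learner is suboptimal by a factor $\Omega(\log n)$, even though the labels are exact.

\section{Upper Bounds beyond Linear Models}\label{sec:general}

Most of the proof of Theorem~\ref{thm:upper} uses only convexity and smoothness. It gives the following general bound, also proved in Appendix~\ref{app:upper}.

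\begin{theorem}\label{thm:trace}
For every realizable smooth convex loss with Hessian trace at most $r$, and all $n$, $T$ and $0<\eta\le1$, GD and SGD satisfy
\[
\E F(\bar w)=O\left(\frac1{\eta T}+\frac{r+\lambda}{n}\,\log\Big(2+\frac{\log n}{r+\lambda}\Big)\right).
\]
\end{theorem}

The second term is always $O((r+\log n)/n)$. For $r=O(1)$, which includes all linear models, the bound matches Theorem~\ref{thm:lower} up to a factor $O(\log\log n)$ at every horizon. It matches up to a constant once $\eta T\ge n^{1+c}$. We do not know whether the extra factor can be removed, and we make no claim of optimality in $r$.

\section{Proof Overviews}

\paragraph{The lower bound.}
Take $M$ rare features $e_1,\dots,e_M$, each with probability about $\log M/n$. With constant probability exactly one of them, say $e_j$, is missing from the sample. One frequent feature, proportional to $e_0-e_1-\dots-e_M$, ties the rare coordinates to the target $e_0$. A learner with training error below about $1/(Mn)$ must have an error vector close to the line spanned by $e_0+e_j$. It cannot tell where on the corresponding line the target lies. This costs about $\log M/n$.

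\paragraph{Switching.}
For the upper bound, fix a pool of slightly more than $n$ examples and let the training set $A$ be a random $n$-subset. Let $B$ be the held-out examples whose loss is about $s$, and put $U=A\cup B$. There are far fewer possible sets $U$ than sets $A$, so recovering $A$ from $U$ takes at least about $2|B|$ nats. We bound $|B|$ by giving a short description.

\paragraph{Simulation.}
A receiver who knows $U$ can reproduce the training run by asking, for a few examples, whether they belong to $B$. It asks about every example whose accumulated gradient is large, and corrects for the others by importance sampling. With $K$ epochs, $\mathrm{poly}(K)/s$ questions suffice for a good approximation, however large $n$ is.

\paragraph{Prediction.}
A perceptron predicts the losses at these examples with $O(1/s)$ corrections. Locating the corrections among the \emph{questions} costs $O(\log K)$ each, whereas locating them in the whole pool would cost $\log n$. This gives $s\,\E|B|=O(\log K)$.

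\paragraph{Summing over levels.}
Adding these bounds over all levels $s$ would bring back a factor $\log n$. We must show that the levels share one budget of corrections. For curved linear models, a preconditioner bounds the rows of the Gram matrix. This lets the receiver learn the coarse part of the predictor cheaply at every finer level. For general losses we transmit the coarse part directly, which is the source of the factor $\log\log n$.

\section{Additional Related Work}\label{sec:related}

Without structure on the loss, empirical risk minimizers can fail in high dimension \citep{shalev,feldman}. For nonsmooth losses, \citet{burla} show that all approximate minimizers can fail and deduce long-horizon lower bounds for GD. \citet{vansover} show rapid overfitting of multi-pass SGD in the nonsmooth setting.

For least squares, \citet{zou} give problem-dependent bounds for multi-pass SGD in terms of the covariance spectrum. \citet{ghosh} prove a trade-off between training and test error that is driven by label noise. \citet{ranade} study a spiked regression model in which reusing data hurts. For separable classification, \citet{schliserman} give nearly tight horizon-dependent bounds. There the dependence on $T$ comes from the growing norm of the iterates, while our iterates stay bounded. The Hessian trace appears in the PAC-Bayes bound of \citet{zlj}, which has the slower order $\sqrt{r/n}$.

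Several ideas in our proofs are borrowed. Modifying a configuration and recovering it from short advice comes from Razborov's proof of the switching lemma \citep{razborov}; see also \citet{alweiss} and \citet{park}. The logarithmic law resembles the bound of \citet{boppana} on the average sensitivity of DNF formulas, and our hard instance resembles the tribes function. The importance sampling is a form of Maurey's method \citep{pisier}. Describing a linear predictor by the mistakes of an online learner follows \citet{tzhang}. The use of rotations in lower bounds follows \citet{warmuth}. For nonlinear losses we use the majorizing measure theorem \citep{talagrand}.

\section{Conclusion}

In noiseless regression, the worst-case cost of long training is the logarithm of the number of epochs divided by $n$, until it saturates at $\log n/n$. No learner that fits the data equally well can avoid this cost. The same law holds up to a factor $\log\log n$ for all realizable smooth convex losses with bounded Hessian trace. Removing that factor remains open, already for the squared hinge loss.

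\appendix

\section{Missing Proofs from Section~\ref{sec:lower}}\label{app:lower}

\subsection{Proof of Theorem~\ref{thm:all}}

Put $M=\lfloor\min\{\sqrt n,1/(128n\epsilon)\}\rfloor\ge1$ and $p=1-(2M)^{-1/n}$. Since $n\ge25$,
\[
\frac{\log(2M)}{2n}\le p\le\frac{\log(2M)}n,\qquad Mp\le\frac12.
\]
The \emph{base problem} lives in $\R^{M+1}$, with basis $e_0,\dots,e_M$ and target $w^*=e_0$. The feature equals $e_j$ with probability $p$ for each $j\in[M]$. Otherwise it equals $x_0=(e_0-e_1-\dots-e_M)/\sqrt{M+1}$.

Let $Z$ count the vectors among $e_1,\dots,e_M$ that are missing from the sample. Then $\E Z=1/2$ and $\E Z(Z-1)\le M^2(1-p)^{2n}=1/4$. Since $\ind[Z=1]\ge Z-Z(Z-1)$, the event $\mathcal E$ that $Z=1$ and $x_0$ is observed has probability at least $1/4-2^{-n}\ge1/8$.

Let $V$ be an independent Haar-distributed orthogonal matrix. Give the learner the rotated problem, with features $Vx$ and target $Vw^*$. Let $w$ be $V^\top$ times its output. The learner's risks are then $F(w)$ and $F_S(w)$, computed in the base problem.

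Fix a base sample in $\mathcal E$, with $e_j$ missing. Let $R$ be the reflection in the hyperplane orthogonal to $e_0+e_j$. It fixes every observed feature. Replacing $V$ by $VR$ preserves both the law of $V$ and the learner's input, and it replaces $w$ by $Rw$. So $w$ and $Rw$ have the same conditional law. Put $w'=(w+Rw)/2$. By convexity,
\[
\E[F(w)\mid S]\ge\E[F(w')\mid S],\qquad\text{and also}\qquad F_S(w')=F_S(w).
\]
Let $v=w^*-w'$. Since $w'$ is orthogonal to $e_0+e_j$, we have $v_0+v_j=1$. By Cauchy--Schwarz,
\[
(v_0-v_j)^2=\Big(\sqrt{M+1}\,\ip{x_0}{v}+\sum_{l\ne0,j}v_l\Big)^2
\le2M\Big(\ip{x_0}{v}^2+\sum_{l\ne0,j}v_l^2\Big)\le4MnF_S(w).
\]
Together with $1\le2(v_0-v_j)^2+8v_j^2$, this gives $v_j^2\ge\frac18-MnF_S(w)$. As $F(w')\ge pv_j^2/2$,
\[
\E F(w)\ge\frac p2\Big(\frac{\Pr(\mathcal E)}8-Mn\epsilon\Big)\ge\frac p{256}\ge\frac{\log(2M)}{512\,n}.
\]
Some fixed $V$ gives at least this risk. Finally, $\log(2M)\ge c\log(2+\min\{1/(n\epsilon),n\})$. \qed

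\subsection{Proof of Theorem~\ref{thm:lower}}

Take $d=1$, $w^*=1$ and the constant feature $x=(2\eta T)^{-1/2}$. For both methods, $w^*-w_t=(1-\frac1{2T})^{t-1}\ge\frac12$ for $t\le T$. Hence $F(\bar w)\ge1/(16\eta T)$. This suffices when $\eta T<64n$, because then $\lambda/n=O(1/(\eta T))$.

When $\eta T\ge64n$, Lemma~\ref{lem:step} lets us apply Theorem~\ref{thm:all} with $\epsilon=1/(2\eta T)$. It gives $\Omega(\lambda/n)$, which dominates $1/(\eta T)$ in this range. \qed

\section{Missing Proofs from Sections~\ref{sec:upper} and~\ref{sec:general}}\label{app:upper}

We first describe a finite problem and state three lemmas about it. We then deduce the two theorems and prove the lemmas. Since $F(\bar w)\le1/2$, we may assume $n\ge16$.

\subsection{The Finite Problem}

Let $m=\lfloor n/16\rfloor$ and $N=n+m$. Fix a \emph{pool} of losses $f_1,\dots,f_N$, each with Hessian trace at most $r$. Fix also a finite \emph{schedule} of weights $\eta_{t,i}\ge0$ such that $\sum_{i\in A}\eta_{t,i}\le1$ for every $t$ and every $n$-subset $A\subset[N]$. Training on $A$ means running
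\[
W_1=0,\qquad W_{t+1}=W_t-\sum_{i\in A}\eta_{t,i}\nabla f_i(W_t).
\]
Let $w_A$ be the last iterate, and put $h_i=\sum_t\eta_{t,i}\|\nabla f_i(W_t)\|^2$. Lemma~\ref{lem:step} gives
\begin{equation}\label{eq:basic}
\|w_A-w^*\|\le1,\qquad \sum_{i\in A}h_i\le2\sum_t\sum_{i\in A}\eta_{t,i}f_i(W_t)\le1.
\end{equation}
In particular, $f_i(w_A)\le1/2$ for every $i\in[N]$.

Fix $K\ge1$ and let $I=\{i:\sum_t\eta_{t,i}\le K\}$. From now on $A$ is a uniformly random $n$-subset of $[N]$. We will compare
\[
X=\E\sum_{i\in I\setminus A}f_i(w_A)\qquad\text{with}\qquad Y=\E\sum_{i\in A}f_i(w_A).
\]
A \emph{level} is a number $s=4^{-l}$ with $l\ge1$ an integer. Sums over $s$ run over all levels.

\paragraph{Protocols.}
A sender knows $A$. Both the sender and a receiver know the pool, the schedule and $w^*$. They share random coins that are independent of $A$, and all ties are broken by a fixed rule. Before each symbol is sent, the receiver assigns to the possible symbols weights of total at most one, using only what it already knows. A symbol of weight $p$ \emph{costs} $\log(1/p)$. We often use $\log\frac1{1-p}\le2p$ for $p\le1/2$.

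\begin{definition}
Let $s$ be a level and $b\ge2$. An \emph{$(s,b)$-predictor with price $P=P(A)$} is a protocol that handles any adaptively chosen sequence of requests $i\in I$, as follows. After request $i$, the receiver holds a number within $\sqrt s/4$ of $\sqrt{f_i(w_A)}$. The total cost of $L$ requests is at most $P+2Lb^{-7}$.
\end{definition}

The first lemma converts predictors into a risk bound. The other two construct predictors.

\begin{lemma}\label{lem:key}
There is an absolute constant $C_0\ge2$ with the following property. Suppose that $\beta=N$ or $C_0(Kr)^2\le\beta<N$. If for every level $s$ there is an $(s,\beta)$-predictor with price $P_s$, then
\[
X\le4\sum_ss\,\E P_s+22Y+20.
\]
\end{lemma}

\begin{lemma}\label{lem:linear}
For an $\alpha$-curved linear model and $2\le\beta\le N$, there are $(s,\beta)$-predictors with
\[
\sum_ss\,\E P_s\le C\log\beta\,\Big(1+\ind[\beta<N]\,\frac{X+Y}{\alpha\beta}\Big).
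\]
\end{lemma}

\begin{lemma}\label{lem:general}
For every $\beta\ge2$ and every integer $q\ge1$, there are $(s,\beta)$-predictors with
\[
\sum_ss\,\E P_s\le C\big(q(r+\log\beta)+4^{-q}(r+\log N)\big).
\]
\end{lemma}

\subsection{Proof of Theorems~\ref{thm:upper} and~\ref{thm:trace}}

Set $K=\max\{1,8\eta T/m\}$. We first show that every pool and schedule satisfy
\begin{equation}\label{eq:XY}
X\le C(\rho+Y),
\end{equation}
where $\rho/n$ is the second term of the bound being proved.

For Theorem~\ref{thm:upper}, take $r=1$ and $\beta=\min\{N,C_1(K/\alpha)^2\}$, with $C_1\ge C_0$ a large absolute constant. If $\beta<N$, then $\log\beta/(\alpha\beta)\le1/(\alpha\sqrt\beta)\le C_1^{-1/2}$. Lemmas~\ref{lem:key} and~\ref{lem:linear} therefore give
\[
X\le C\log\beta+\tfrac12(X+Y)+22Y+20.
\]
Since $\log\beta=O(\lambda+\log(1/\alpha))$, this proves \eqref{eq:XY}.

For Theorem~\ref{thm:trace}, take $\beta=\min\{N,C_0(Kr)^2\}$, so that $r+\log\beta=O(r+\lambda)$. Lemmas~\ref{lem:key} and~\ref{lem:general} with $q=\lceil\log(2+\log n/(r+\lambda))\rceil$ prove \eqref{eq:XY}.

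Now draw the pool i.i.d.\ from $D$, so that $(z_i)_{i\in A}$ has the law of $S$. Choose the schedule independently, in one of two ways.

\emph{GD.} Let $\eta_{t,i}=\eta/n$, and stop at $W_\sigma$ with $\sigma$ uniform on $[T]$. By convexity, $\E F(\bar w)\le\E F(w_A)$. By \eqref{eq:basic} applied to $T$ steps, $\E Y\le n/(2\eta T)$.

\emph{SGD.} Let $j_1,j_2,\dots$ be independent and uniform on $[N]$, and let $\eta_{t,i}=\eta\ind[j_t=i]$. Stop at $W_\sigma$ with $\sigma$ uniform on $[4T]$. This is SGD with an idle step whenever $j_t\notin A$. The pattern of idle steps is independent of the underlying SGD run. The expected time needed for $T-1$ real steps is at most $2T$. By Markov's inequality, with probability at least $1/2$ all of $w_1,\dots,w_T$ occur among $W_1,\dots,W_{4T}$. Hence
\[
4T\,\E F(w_A)\ge\frac12\sum_{t=1}^T\E F(w_t)\ge\frac T2\,\E F(\bar w).
\]
Since $j_t$ is independent of $W_t$, of $A$ and of the pool, \eqref{eq:basic} applied to $4T$ steps gives $\E Y\le N/(8\eta T)\le n/(2\eta T)$.

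In both cases $\sum_{t,i}\eta_{t,i}\le4\eta T$. So at most $m/2$ indices lie outside $I$, and $|I\setminus A|\ge m/2$. Given $A$, the schedule and the training examples, the other examples are fresh draws from $D$. Thus $\E X\ge\frac m2\E F(w_A)$, and \eqref{eq:XY} yields
\[
\E F(\bar w)\le8\,\E F(w_A)\le\frac Cm\Big(\rho+\frac n{\eta T}\Big)=O\Big(\frac\rho n+\frac1{\eta T}\Big).
\]
This proves both theorems. \qed

\subsection{Corrections and Tracking}

Lemmas~\ref{lem:key} and~\ref{lem:general} rely on a perceptron step for nonlinear losses.

\begin{lemma}\label{lem:correct}
Let $f\ge0$ be convex and $1$-smooth, with Hessian trace at most $r$. For every $v\in\R^d$ and $\gamma>0$, there are a convex set $Q_f(v,\gamma)$ and a countable family of vectors $a$, with weights $p(a)$ of total at most one, such that:
\begin{enumerate}
\item[(a)] if $u\in Q_f(v,\gamma)$, then $|\sqrt{f(u)}-\sqrt{f(v)}|\le\gamma$;
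\item[(b)] if $u\notin Q_f(v,\gamma)$, then for some $a$ the progress $\Delta=\|u-v\|^2-\|u-v-a\|^2$ satisfies $\Delta\ge c\gamma^2$ and $\log(1/p(a))\le Cr\Delta/\gamma^2$.
\end{enumerate}
\end{lemma}

For a linear model one may take $Q_f(v,\gamma)=\{u:|\ip{x}{u-v}|\le\gamma\}$ and $a=\pm\gamma x$, with weights $1/2$. This case is all that Theorem~\ref{thm:upper} needs. The general case is proved in Appendix~\ref{app:correct}.

\paragraph{Tracking.}
Suppose both parties know $v$ and the sender knows $u$. They handle a request $i$ as follows. While $u\notin Q_{f_i}(v,\gamma)$, the sender sends a flag of weight $b^{-7}$, followed by a vector $a$ from part (b), and both replace $v$ by $v+a$. The sender then sends ``done'', of weight $1-b^{-7}$. Now $\sqrt{f_i(v)}$ is within $\gamma$ of $\sqrt{f_i(u)}$.

The vector $v$ is kept from one request to the next, so the progress terms telescope. With $v$ denoting the starting point, $L$ requests cost at most
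\begin{equation}\label{eq:track}
C(r+\log b)\,\frac{\|u-v\|^2}{\gamma^2}+2Lb^{-7}.
\end{equation}

\subsection{Proof of Lemma~\ref{lem:key}}

Fix a level $s$ and let $\phi(y)=\min\{y,1\}^{3/2}$. Define the following functions of $A$:
\begin{gather*}
B=\{i\in I\setminus A:\ s\le f_i(w_A)<4s\},\qquad U=A\cup B,\\
B'=\{i\in A:\ f_i(w_A)\ge s/4\},\qquad \Lambda=\sum_{i\in A}\phi(h_i/s).
\end{gather*}
We will prove
\begin{equation}\label{eq:level}
\E|B|\le\E P_s+\E|B'|+\E\Lambda+3
\end{equation}
by bounding $H(A\mid U)$ from both sides.

\paragraph{Step 1: the lower bound on entropy.}
For $0\le k\le m$ we have $\binom N{n+k}\le(m/n)^k\binom Nn\le16^{-k}\binom Nn$. Comparing the law of $|B|$ with the weights $2^{-k-1}$ gives $H(|B|)\le(\E|B|+1)\log2$. Therefore
\[
H(U)\le(\E|B|+1)\log2+\log\binom Nn-\E|B|\log16.
\]
Since $U$ is a function of $A$,
\begin{equation}\label{eq:switch}
H(A\mid U)=\log\binom Nn-H(U)\ge2\,\E|B|-1.
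\end{equation}

For the upper bound, give $U$ to the receiver. We describe a protocol after which it knows $A$. For fixed $U$ and fixed coins, different sets $A$ give different complete transcripts. Hence $\sum_Ae^{-\mathrm{cost}}\le1$, where the sum is over the sets $A$ that give this $U$. By Gibbs' inequality, $H(A\mid U)$ is at most the expected cost.

The \emph{status} of $i\in U$ is whether it lies in $A$ or in $B$. Indices in $U\setminus I$ are known to lie in $A$.

\paragraph{Step 2: settling an index.}
To \emph{settle} $i\in U\cap I$, make the request $i$ to a predictor. If the answer is below $\frac34\sqrt s$, then $f_i(w_A)<s$, so $i\in A$. Otherwise $f_i(w_A)\ge s/4$, so $i\in B\cup B'$, and the sender sends the status at cost $\log2$. Each index is settled at most once in the whole protocol. Apart from the predictors, settling thus costs at most $(|B|+|B'|)\log2$.

\paragraph{Step 3: one simulation.}
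Let $b\ge\max\{K,2\}$. The parties compute iterates $\hat W_t$, starting from $\hat W_1=0$. For $i\in U$ put
\[
g_{t,i}=\nabla f_i(\hat W_t),\qquad
\theta_{t,i}=\frac1s\sum_{t'\le t}\eta_{t',i}\|g_{t',i}\|^2.
\]
At time $t$, each $i\in U\cap I$ is treated in one of two ways.
\begin{itemize}
\item If $\theta_{t,i}>b^{-4}$, the index is \emph{heavy}. Settle it, unless it is already settled, and put $\pi_{t,i}=\chi_{t,i}=1$.
\item Otherwise it is \emph{light}. Put $\pi_{t,i}=b(\theta_{t,i}-\theta_{t-1,i})\le1$, and use a fresh shared coin to draw $\chi_{t,i}\sim\mathrm{Bernoulli}(\pi_{t,i})$. If $\chi_{t,i}=1$, send the status of $i$, with weight $\theta_{t,i}$ for $B$ and $1-\theta_{t,i}$ for $A$.
\end{itemize}
The receiver knows the status of $i$ whenever $\chi_{t,i}=1$. It can therefore compute
\[
\hat W_{t+1}=\hat W_t-\sum_{i\in U}\eta_{t,i}g_{t,i}+\sum_{i\in B}\frac{\chi_{t,i}}{\pi_{t,i}}\eta_{t,i}g_{t,i}.
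\]
Terms with $\pi_{t,i}=0$ have $\eta_{t,i}g_{t,i}=0$ and are omitted.

Condition on $A$ for the rest of this step. The update is a training step on $A$ plus a noise term with conditional mean zero. Only light indices in $B$ contribute noise, and they do so independently. The conditional second moment of the noise is at most
\[
\sum_{i\in B\text{ light}}\frac{\eta_{t,i}^2\|g_{t,i}\|^2}{\pi_{t,i}}\le\frac sb\sum_{i\in B}\eta_{t,i}.
\]
Let $\hat w$ be the last simulated iterate, and put $\delta_i=\sum_t\eta_{t,i}\|g_{t,i}-\nabla f_i(W_t)\|^2$. Summing \eqref{eq:contract} over $t$ and using $B\subset I$, we get
\begin{equation}\label{eq:sim}
\E\|\hat w-w_A\|^2+\E\sum_{i\in A}\delta_i\le\frac{Ks|B|}b.
\end{equation}
Let $\theta_i$ be the final value of $\theta_{t,i}$. Then $s\theta_i\le2h_i+2\delta_i$. Since $\phi(2y+2y')\le8\phi(y)+8y'$ and $b\ge K$,
\begin{equation}\label{eq:count}
\E\sum_{i\in A}\phi(\theta_i)\le8(\Lambda+|B|).
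\end{equation}

We now bound the cost of light indices. The expected cost of an index is the expected sum, over the times when it is light, of $\pi_{t,i}$ times the cost of its status. For $i\in B$ this sum is
\[
\sum_{t\text{ light}}b(\theta_{t,i}-\theta_{t-1,i})\log\frac1{\theta_{t,i}}
\le b\int_0^{b^{-4}}\log\frac1y\,dy\le b\int_0^{b^{-4}}\frac{dy}{\sqrt y}=\frac2b.
\]
For $i\in A$ it is at most
\[
\sum_{t\text{ light}}b(\theta_{t,i}-\theta_{t-1,i})\cdot2\theta_{t,i}
\le2b\min\{\theta_i,b^{-4}\}^2\le\frac2b\,\phi(\theta_i).
\]
By \eqref{eq:count}, light indices cost at most $18(\Lambda+|B|)/b$ in expectation.

Only heavy indices lead to requests. Their number $L$ is at most $|B|+b^6\sum_{i\in A}\phi(\theta_i)$. Using \eqref{eq:count} again,
\begin{equation}\label{eq:stage}
\E\big[\text{cost of light indices}+2Lb^{-7}\big]\le\frac{36(\Lambda+|B|)}b.
\end{equation}

\paragraph{Step 4: the full protocol.}
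Let $\beta_j=2^j\beta$, and let $J\ge0$ be the least integer with $\beta_J\ge N$. Stage $j<J$ runs a fresh simulation with $b=\beta_j$. Stage $J$ settles all remaining indices of $U\cap I$. After it, the receiver knows $A$.

Stage $0$ uses the given $(s,\beta)$-predictor. Stage $j\ge1$ uses tracking with target $w_A$, accuracy $\sqrt s/4$ and $b=\beta_j$, started at the output $\hat w$ of stage $j-1$. By \eqref{eq:track} and \eqref{eq:sim}, the prices of these later predictors have expected sum, given $A$, at most
\[
\sum_{j=1}^JC(r+\log\beta_j)\frac{K|B|}{\beta_{j-1}}
\le\ind[J\ge1]\,\frac{CK(r+\log\beta)}{\beta}|B|\le\frac{C}{\sqrt{C_0}}|B|.
\]
Here we used that $J\ge1$ implies $\beta\ge C_0(Kr)^2$. The terms \eqref{eq:stage} for $j<J$ add up to at most $72(\Lambda+|B|)/C_0$. The requests of stage $J$ add at most $2N\beta_J^{-7}\le2$.

Add the cost from Step 2 and recall that $\log2<1$. For $C_0$ large enough we obtain
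\[
H(A\mid U)\le\E P_s+\E|B|+\E|B'|+\E\Lambda+2.
\]
With \eqref{eq:switch}, this proves \eqref{eq:level}.

\paragraph{Step 5: summing over levels.}
Write $B_s,B'_s,\Lambda_s$ to show the level. Since $f_i(w_A)\le1/2$, we have $X\le4\sum_ss\,\E|B_s|$. Summing geometric series gives
\[
\sum_ss=\frac13,\qquad
\sum_ss|B'_s|\le\frac{16}3\sum_{i\in A}f_i(w_A),\qquad
\sum_ss\,\phi(h/s)\le4h\quad\text{for all }h\ge0.
\]
By \eqref{eq:basic}, the last inequality implies $\sum_ss\Lambda_s\le4$. Multiplying \eqref{eq:level} by $4s$ and summing over $s$ proves the lemma. \qed

\subsection{Proof of Lemma~\ref{lem:linear}}

Write $f_i(w)=\ell_i(\ip{x_i}{w-w^*})$. All indices $i,j$ in this proof range over $I$.

\paragraph{Preconditioning.}
Let $\Sigma=\Id+\beta^{-1}\sum_ix_ix_i^\top$ if $\beta<N$, and $\Sigma=\Id$ if $\beta=N$. Put
\[
y_i=\Sigma^{-1/2}x_i,\qquad u=\Sigma^{1/2}(w_A-w^*),\qquad G_{ij}=\ip{y_i}{y_j}.
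\]
Then $f_i(w_A)=\ell_i(\ip{y_i}{u})$. In both cases $\|y_i\|\le1$ and $\sum_jy_jy_j^\top\preceq\beta\,\Id$. Hence
\begin{equation}\label{eq:gram}
|G_{ij}|\le1,\qquad\sum_jG_{ij}^2\le\beta.
\end{equation}
Since $|\ip{x_i}{w_A-w^*}|\le1$, curvature gives
\begin{equation}\label{eq:energy}
\E\|u\|^2\le1+\ind[\beta<N]\,\frac{2(X+Y)}{\alpha\beta}.
\end{equation}

\paragraph{One expansion for all levels.}
Let $\gamma_l=2^{-l}/12$. The sender starts from $v=0$ and runs phases $l=1,2,\dots$ privately. In phase $l$, while some $j$ has $|\ip{y_j}{u-v}|>\gamma_l$, it adds $\pm\gamma_ly_j$ to $v$, with the sign of that inner product. Each such step decreases $\|u-v\|^2$ by at least $\gamma_l^2$. So if phase $l$ has $n_l$ steps, then $\sum_ln_l\gamma_l^2\le\|u\|^2$.

After phase $l$ we have $v=\gamma_l\sum_jk^{(l)}_jy_j$ for an integer vector $k^{(l)}$. It satisfies
\begin{equation}\label{eq:approx}
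|\ip{y_i}{u}-\gamma_l(Gk^{(l)})_i|\le\gamma_l\quad\text{for all }i,
\end{equation}
and $\gamma_l\|k^{(l)}\|_1\le\sum_{l'\le l}n_{l'}\gamma_{l'}$. Consequently,
\begin{equation}\label{eq:budget}
\sum_l\gamma_l^2\|k^{(l)}\|_1\le\sum_{l'}n_{l'}\gamma_{l'}\sum_{l\ge l'}\gamma_l\le2\|u\|^2.
\end{equation}

\paragraph{The predictor.}
Fix $s=4^{-l}$ and write $k=k^{(l)}$. The protocol has three symbols: $+$ and $-$, of weight $\beta^{-7}/2$ each, and ``done'', of weight $1-\beta^{-7}$. The parties keep a vector $\xi$, initially zero, and a set $\mathcal O$ of \emph{opened} coordinates, initially empty. The receiver knows $k_j$ for $j\in\mathcal O$, and uses the estimate
\[
\hat k_j=k_j\quad(j\in\mathcal O),\qquad\hat k_j=\xi_j/\beta\quad(j\notin\mathcal O).
\]
On request $i$, as long as $|(G(k-\hat k))_i|>1$, they make a \emph{correction}:
\begin{enumerate}
\item The sender sends the sign $\omega$ of $(G(k-\hat k))_i$.
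\item Both add $\omega G_{ij}$ to $\xi_j$ for every $j\notin\mathcal O$.
\item Every $j\notin\mathcal O$ with $|\xi_j|\ge1$ is opened. The sender transmits $k_j$ as $|k_j|$ signs followed by ``done''.
\end{enumerate}
The sender then sends ``done'', and the receiver outputs $\sqrt{\ell_i(\gamma_l(G\hat k)_i)}$. By \eqref{eq:approx}, the argument of $\ell_i$ is within $2\gamma_l$ of $\ip{y_i}{u}$. The function $\sqrt{\ell_i}$ is $1$-Lipschitz, because $(\ell_i')^2\le2\ell_i$. So the error is at most $2\gamma_l<\sqrt s/4$.

\paragraph{Its price.}
Consider $\Phi=\sum_j(2k_j\xi_j-\xi_j^2/\beta)$, which starts at zero. By \eqref{eq:gram}, each correction increases it by
\[
2\omega\sum_{j\notin\mathcal O}G_{ij}\Big(k_j-\frac{\xi_j}\beta\Big)-\frac1\beta\sum_{j\notin\mathcal O}G_{ij}^2\ge2-1=1.
\]
An opened coordinate never changes again, and $|G_{ij}|\le1$. Thus $|\xi_j|\le2$ for all $j$, and $|\xi_j|\ge1$ for $j\in\mathcal O$. At all times, therefore,
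\[
\text{number of corrections}\le\Phi\le4\|k\|_1-|\mathcal O|/\beta.
\]
So there are at most $4\|k\|_1$ corrections and at most $4\beta\|k\|_1$ opened coordinates. The cost of $L$ requests is at most
\[
5\|k\|_1\log(2\beta^7)+2\beta^{-7}\big(L+4\beta\|k\|_1\big).
\]
We may take $P_s=C\|k^{(l)}\|_1\log\beta$. Since $s=144\gamma_l^2$, the lemma follows from \eqref{eq:budget} and \eqref{eq:energy}. \qed

\subsection{Proof of Lemma~\ref{lem:general}}

Let $\gamma_l=2^{-l}/12$. We define nested transcripts $\Gamma_1,\Gamma_2,\dots$, each a function of $A$. Start from $v=w^*$. In phase $l$, while some $i\in[N]$ has $w_A\notin Q_{f_i}(v,\gamma_l)$, record $i$ and a vector $a$ from Lemma~\ref{lem:correct}(b), and add $a$ to $v$. Then record an end symbol. Each index and the end symbol have weight $1/(N+1)$.

Let $\Gamma_l$ be the record of the first $l$ phases, taken to be empty for $l\le0$. Let $\Delta_l$ be the decrease of $\|w_A-v\|^2$ in phase $l$. Then $\sum_l\Delta_l\le1$, and
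\[
\mathrm{cost}(\Gamma_l)\le C(r+\log N)\sum_{l'=1}^l\big(1+4^{l'}\Delta_{l'}\big).
\]
It follows that
\begin{equation}\label{eq:anchors}
\sum_{l\ge1}4^{-l}\,\mathrm{cost}(\Gamma_{l-q})\le C4^{-q}(r+\log N).
\end{equation}

Put $\mu_l=\E[w_A\mid\Gamma_l]$. This is a martingale, and its total variance is at most one. Each of its increments occurs in $q$ of the differences $\mu_l-\mu_{l-q}$. Hence
\begin{equation}\label{eq:mart}
\sum_{l\ge1}\E\|\mu_l-\mu_{l-q}\|^2\le q.
\end{equation}
Let $v_l$ be the value of $v$ after phase $l$. The convex set $\bigcap_iQ_{f_i}(v_l,\gamma_l)$ is determined by $\Gamma_l$ and always contains $w_A$. So it contains $\mu_l$. By Lemma~\ref{lem:correct}(a), $|\sqrt{f_i(\mu_l)}-\sqrt{f_i(w_A)}|\le2\gamma_l$ for every $i$.

The predictor for $s=4^{-l}$ first sends $\Gamma_{l-q}$, from which the receiver computes $\mu_{l-q}$. It then tracks the target $\mu_l$ from the starting point $\mu_{l-q}$, with accuracy $\gamma_l$ and $b=\beta$. Its error is at most $3\gamma_l=\sqrt s/4$. By \eqref{eq:track}, its price is
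\[
P_s=\mathrm{cost}(\Gamma_{l-q})+C(r+\log\beta)\,\|\mu_l-\mu_{l-q}\|^2/s.
\]
The lemma follows from \eqref{eq:anchors} and \eqref{eq:mart}. \qed

\section{Minor Proofs}

\subsection{Proof of Lemma~\ref{lem:step}}\label{app:step}

A convex $1$-smooth function satisfies \citep[Theorem~2.1.5]{nesterov}
\[
f(u)\ge f(w)+\ip{\nabla f(w)}{u-w}+\tfrac12\|\nabla f(u)-\nabla f(w)\|^2.
\]
Taking $w=w^*$ gives $\|\nabla f_i\|^2\le2f_i$. Taking $u=w^*$ gives $\ip{\nabla f_i(w)}{w-w^*}\ge f_i(w)+\frac12\|\nabla f_i(w)\|^2$. Adding the inequality to its copy with $u$ and $w$ exchanged gives $\ip{\nabla f_i(u)-\nabla f_i(w)}{u-w}\ge\|\nabla f_i(u)-\nabla f_i(w)\|^2$.

Now \eqref{eq:descent} and \eqref{eq:contract} follow by expanding the squares and using $\|\sum_i\eta_ig_i\|^2\le\sum_i\eta_i\|g_i\|^2$. The last assertion follows from summing \eqref{eq:descent} over $T$ steps and applying Jensen's inequality. \qed

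\subsection{Proof of Lemma~\ref{lem:correct}}\label{app:correct}

We use the majorizing measure theorem \citep[Theorem~2.10.1]{talagrand} in the following form. Let $g$ be a standard Gaussian vector. Every nonempty bounded set $\mathcal P\subset\R^d$ has subsets $\mathcal P_j$ with $1\le|\mathcal P_j|\le2^{2^j}$ such that
\[
\sup_{y\in\mathcal P}\sum_{j\ge0}2^{j/2}\operatorname{dist}(y,\mathcal P_j)\le C\,\E\sup_{y\in\mathcal P}\ip{y}{g}.
\]

Replacing $f$ by $\gamma^{-2}f(v+\gamma\,\cdot)$ preserves the assumptions, so we may take $v=0$ and $\gamma=1$. The function $R(u)=f(u)-f(0)-\ip{\nabla f(0)}{u}$ is convex, with $0\le R(u)\le\|u\|^2/2$. Gaussian integration by parts gives $\frac{d}{dt}\E R(tg)=t\,\E\operatorname{tr}\nabla^2f(tg)\le tr$. Thus $\E R(tg)\le rt^2/2$.

The closed convex set $\{R\le1/2\}$ contains the unit ball, so its polar $\mathcal P'$ lies in the unit ball. The support function of $\mathcal P'$ is the gauge of $\{R\le1/2\}$. By convexity of $R$, this gauge is at most $\max\{1,2R(u)\}$. Evaluating it at $u=g/\sqrt r$ gives $\E\sup_{y\in\mathcal P'}\ip{y}{g}\le2\sqrt r$.

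Form $\mathcal P$ by adding the vectors $\pm\nabla f(0)/\|\nabla f(0)\|$ to $\mathcal P'$, if $\nabla f(0)\ne0$. Then $\E\sup_{y\in\mathcal P}\ip{y}{g}\le3\sqrt r$. Define
\[
Q_f(0,1)=\{u:\ \ip{y}{u}\le1/2\text{ for all }y\in\mathcal P\}.
\]

\emph{Part (a).} A nonnegative $1$-smooth function satisfies $\|\nabla f\|^2\le2f$. For $u\in Q_f(0,1)$ we therefore have $R(u)\le1/2$ and $|\ip{\nabla f(0)}{u}|\le\sqrt{f(0)}$. Hence
\[
f(0)-\sqrt{f(0)}\le f(u)\le f(0)+\sqrt{f(0)}+\tfrac12,
\]
which implies $|\sqrt{f(u)}-\sqrt{f(0)}|\le1$.

\emph{Part (b).} Suppose $\ip{y}{u}>1/2$ for some $y\in\mathcal P$. Let $j_0=\lceil\log_2r\rceil$. For $j\ge0$ let $y_j$ be a nearest point to $y$ in $\mathcal P_{j_0+j}$, and put $y_{-1}=0$. Since $\|y_0\|\le1$ and $2^{j_0/2}\ge\sqrt r$, there is an absolute constant $C_2$ with
\[
y=\sum_{j\ge0}(y_j-y_{j-1}),\qquad\sum_{j\ge0}2^{j/2}\|y_j-y_{j-1}\|\le C_2.
\]
So for some $j$, the unit vector $e$ in the direction of $y_j-y_{j-1}$ satisfies $\ip{e}{u}\ge2^{j/2}/(2C_2)$. The vector $a=2^{j/2}e/(2C_2)$ makes progress
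\[
\Delta=2\ip{a}{u}-\|a\|^2\ge2^j/(4C_2^2).
\]
For each $j$ there are at most $2^{4r2^j}$ such vectors $a$, because $2^{j_0}\le2r$. Give each of them the weight $2^{-4r2^j-j-1}$. These weights have total at most one, and $\log(1/p(a))\le Cr2^j\le C'r\Delta$. \qed

\end{document}
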